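# The Cost of Approximate Symmetry Is Doubly Logarithmic in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a model over a few group elements is a cheap way to make it nearly symmetric. Tahmasebi and Weber showed that $O(\log|G|/\varepsilon)$ elements give precision $\varepsilon$, while exact symmetry can require all of $G$. We ask *which part of this logarithm is necessary*. If a function class contains $r$ distinct nontrivial irreducible representations, each of dimension at most $D$, we prove that
$$O\!\left(\frac1\varepsilon\Big(1+\log r+\frac{\log\log 3D}{\log(2/\varepsilon)}\Big)\right)$$
random elements suffice, for every finite or compact group. For bounded $r$, this is optimal in the worst case, jointly in $D$ and $\varepsilon\ge 1/D$, even among schemes with signed weights. For every finite group, it allows $|G|$ to be replaced by the number of conjugacy classes. The underlying concentration inequality proves a conjecture of Zhao and closes a gap left by Lovett, Moore, and Russell. The method also shows that $O(\log N)$ random permutations give an expanding Cayley graph of $S_N$.

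## 1 Introduction

Many learning problems come with a group of symmetries, such as permutations of a point cloud or rotations of a molecule. A black-box model can be made invariant by averaging it over the group, at the price of one model evaluation per element. For large groups one must use a sample instead and accept approximate invariance.

Tahmasebi and Weber (2026a) formalized this trade-off as *averaging complexity*. They proved that exact symmetry costs $|G|$ queries on sufficiently rich function classes, and that approximate symmetry never costs more than $O(\log|G|/\varepsilon)$. The group $\{0,1\}^m$ shows that $\log|G|$ cannot be replaced by a smaller function of $|G|$ alone.

Their logarithm has two sources. A union bound over $r$ irreducible representations (irreps) contributes $\log r$. Matrix concentration inside an irrep of dimension $D$ contributes $\log D$. The abelian example justifies only the first term, yet the second dominates for many groups of interest, including permutation and rotation groups. This raises the question: *how many queries does a large irrep really cost?*

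Informally, our answer is the following.

> At fixed precision, approximate symmetry costs $O(\log r+\log\log D)$ queries. Uniform random sampling achieves this bound, and neither term can be reduced in general.

Our contributions are:

- We sharpen the approximate-symmetry theorem of Tahmasebi and Weber, with an exponentially better dependence on the dimension, and extend it to compact groups.
- We prove a lower bound that matches in both dimension and precision.
- For $S_N$, we reduce the number of random samples that symmetrize all function classes at once from $O(N\log N)$ to $O(\log N)$.

## 2 Related Work

The $\log|G|$ bound is a form of the theorem of Alon and Roichman (1994). Its matrix-concentration proofs (Landau and Russell, 2004; Loh and Schulman, 2004) give $O(\log(2rD)/\varepsilon)$. Later work on sparse symmetrization continues to use the $\log|G|$ rate (Tahmasebi and Weber, 2026b).

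The closest earlier work concerns a single irrep. Wigderson asked whether a bounded number of random elements always suffices there. Lovett et al. (2015) showed that $\Omega(\log\log|G|)$ may be needed, and left open the gap up to $O(\log|G|)$. They also noted that a positive answer to Wigderson would have given a bound logarithmic in the number of irreps. Zhao (2017), using a construction of Tao for affine groups, extended the lower bound to arbitrary sets. He conjectured that $O(\log\log|G|)$ elements always suffice and that random ones work (his Conjecture 3 and the corresponding part of Conjecture 5). We prove both statements.

Gaussian comparison theorems (Brailovskaya and van Handel, 2024; Tropp, 2026) remove dimension factors once the sample size exceeds a power of $\log D$. They do not reach sample sizes below $\log D$, but Tropp's method supplies one step of our proof. Recent discrepancy and sparsification results treat signings of the whole group (Bandeira and Bölcskei, 2026) and abelian groups (Basu et al., 2026).

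More is known for special families. Boundedly many random elements expand in simple groups of Lie type of bounded rank (Breuillard et al., 2015), and in groups whose nontrivial irreps all have dimension $|G|^{\Omega(1)}$ (Sabatini, 2026). The group $S_N$ has specially constructed expanding sets of bounded size (Kassabov, 2007; Reiner, 2027), which can be amplified to precision $\varepsilon$ with $\varepsilon^{-1-o(1)}$ elements (Jeronimo et al., 2022). Random permutations expand on tuples of polynomial length (Cassidy, 2024). Whether boundedly many of them give an expanding Cayley graph is open (see Reiner, 2027).

## 3 Problem Statement

### 3.1 Preliminaries and Notation

Let $G$ be a compact group, possibly finite, acting on a space $\mathcal X$ and preserving a measure on it. Uniform elements of $G$ are drawn from Haar measure. A *function class* is a finite-dimensional $G$-stable subspace $\mathcal F\subseteq L^2(\mathcal X)$ on which $(\rho(g)f)(x)=f(g^{-1}x)$ is a continuous representation. Irreps are complex and unitary, matrix norms are operator norms, and logarithms are natural.

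### 3.2 Averaging Complexity

We use the framework of Tahmasebi and Weber (2026a). An *averaging scheme* is a finitely supported $\omega:G\to\mathbb R$ with $\sum_g\omega(g)=1$. Its *size* is the cardinality of its support, and it acts by $\mathbb E_\omega=\sum_g\omega(g)\rho(g)$. It enforces *weak approximate symmetry* with precision $\varepsilon$ if
$$\mathbb E_g\|\mathbb E_\omega f-\rho(g)\mathbb E_\omega f\|^2\le\varepsilon\,\mathbb E_g\|f-\rho(g)f\|^2\qquad\text{for all }f\in\mathcal F,$$
with $g$ uniform. The *strong* notion has a maximum over $g$ on the left, and *exact* symmetry is the case $\varepsilon=0$. The least possible sizes are $\mathsf{AC}^{\rm wk}(\mathcal F,\varepsilon)\le\mathsf{AC}^{\rm st}(\mathcal F,\varepsilon)\le\mathsf{AC}^{\rm ex}(\mathcal F)$.

### 3.3 Properties of Averaging Complexity

Let $\operatorname{Irr}(\mathcal F)$ be the set of distinct nontrivial irreps in the complexification of $\mathcal F$. The following facts are standard and are proved in Appendix A.

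**Proposition 1.** *Let $b(\omega)=\max_{\pi\in\operatorname{Irr}(\mathcal F)}\|\sum_g\omega(g)\pi(g)\|^2$.*

1. *The scheme $\omega$ has weak precision $\varepsilon$ if and only if $b(\omega)\le\varepsilon$. It has strong precision $\varepsilon$ if $b(\omega)\le\varepsilon/2$.*
2. *If $G$ is transitive on a finite set $\mathcal X$ and $\mathcal F=\mathbb R^{\mathcal X}$, then $\operatorname{size}(\omega)\ge(b(\omega)+1/|\mathcal X|)^{-1}$.*

## 4 Main Results

### 4.1 Assumptions and Definitions

We assume that $\operatorname{Irr}(\mathcal F)$ is nonempty, since otherwise one query suffices. Let $r$ be its cardinality, $D$ the largest dimension of a member, and $r_m$ the number of members of dimension $m$. Put
$$\kappa=\max_{m:\,r_m\ge1}\frac{\log r_m}{m}\le\log r,\qquad\Lambda(d,\varepsilon)=1+\frac{\log\log 3d}{\log(2/\varepsilon)}.$$
Throughout, $0<\varepsilon\le1$, and constants are absolute unless indicated.

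### 4.2 A Doubly Logarithmic Bound

**Theorem 2 (One Irrep).** *Let $\pi$ be a nontrivial irrep of $G$ of dimension $d$, and let $g_1,\dots,g_n$ be independent and uniform. If $n\ge4608\,\Lambda(d,\varepsilon)/\varepsilon$, then*
$$\mathbb P\left(\Big\|\frac1n\sum_{i=1}^n\pi(g_i)\Big\|^2>\varepsilon\right)\le12\exp\left(-\frac n{256}\min\{\sqrt\varepsilon,\varepsilon d\}\right).$$

The proof is in Appendix B. Since $d\le|G|$, and $O(\log\log|G|)$ samples are distinct with high probability, this proves Zhao's conjecture.

**Theorem 3 (Averaging Complexity of Approximate Symmetry).** *There is a constant $C$ such that, for every $G$, $\mathcal F$, and $\delta\in(0,1)$, the empirical measure of*
$$n\ge C\left(\frac{\Lambda(D,\varepsilon)+\kappa+\log(1/\delta)}{\varepsilon}+\frac{\log r}{\sqrt\varepsilon}\right)$$
*independent uniform elements has strong precision $\varepsilon$ with probability at least $1-\delta$. In particular,*
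$$\mathsf{AC}^{\rm wk}(\mathcal F,\varepsilon)\le\mathsf{AC}^{\rm st}(\mathcal F,\varepsilon)=O\!\left(\frac{\log r+\Lambda(D,\varepsilon)}{\varepsilon}\right).$$
*If $G$ is finite with $k(G)$ conjugacy classes, both complexities are $O(\log k(G)/\varepsilon)$.*

The proof is in Appendix C. As $k(G)\le|G|$, the last assertion contains the bound of Tahmasebi and Weber up to a constant. That assertion alone uses the classification of finite simple groups, through a theorem of Pyber.

**Example 4.** Let $G$ be any 2-transitive group on a finite set $\mathcal X$, and let $\mathcal F=\mathbb R^{\mathcal X}$, so that $r=1$. Exact symmetry needs at least $|\mathcal X|$ queries by Proposition 1. At fixed precision, $O(\log\log|\mathcal X|)$ suffice. The separation is therefore at least doubly exponential for every such action.

**Example 5.** Let $SO(N)$, $N\ge3$, act on polynomials of degree at most $k\ge2$ on the sphere. Then $r=k$ and $D\le N^k$, so $O((\log k+\log\log N)/\varepsilon)$ random rotations suffice.

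### 4.3 Optimality

**Theorem 6 (Matching Lower Bound).** *Let $\varepsilon\le1/12$ and $q=2^m$ with $m\ge2$, and let $\mathcal F$ consist of all real functions on $\mathbb F_q$.*

1. *For the group of invertible affine maps of $\mathbb F_q$, where $r=1$ and $D=q-1$,*
$$\mathsf{AC}^{\rm ex}(\mathcal F)=q,\qquad\mathsf{AC}^{\rm wk}(\mathcal F,\varepsilon)=\Theta\left(\min\Big\{q,\frac{\Lambda(D,\varepsilon)}{\varepsilon}\Big\}\right).$$
2. *For the group of translations, where $r=q-1$ and $D=1$, and for $\varepsilon\ge1/q$,*
$$\mathsf{AC}^{\rm wk}(\mathcal F,\varepsilon)=\Omega\left(\frac{\log r}{\varepsilon\log(1/\varepsilon)}\right).$$

The proof is in Appendix D. Part 2 is the known small-bias bound (see Alon, 2009), which we include to cover signed weights. In terms of $(r,D,\varepsilon)$, the only remaining slack in these ranges is a factor $\log(1/\varepsilon)$ on the term $\log r$.

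### 4.4 Permutation Symmetry

For $S_N$ we have $\log r=O(\sqrt N)$ and $\log\log 3D=O(\log N)$. Also $\kappa=O(1)$, by Fact 5 in Appendix A. So for a class containing every irrep, Theorem 3 and Proposition 1 give
$$\mathsf{AC}^{\rm wk}(\mathcal F,\varepsilon)=\Theta(1/\varepsilon)\qquad\text{for }1/N!\le\varepsilon\le1/N.$$
At fixed precision, Theorem 3 asks for $O(\sqrt N)$ random permutations. Character estimates remove the cost of the union bound.

**Theorem 7 (Random Permutations).** *For each $\varepsilon$ there is $C_\varepsilon$ with the following property. Draw $n=\lceil C_\varepsilon\log N\rceil$ independent uniform $g_i\in S_N$. With probability tending to one as $N\to\infty$, the scheme $\frac1{2n}\sum_i(\delta_{g_i}+\delta_{g_i^{-1}})$ has weak precision $\varepsilon$ on every function class. Equivalently, all nontrivial eigenvalues of the normalized Cayley graph lie in $[-\sqrt\varepsilon,\sqrt\varepsilon]$.*

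The proof is in Appendix E.

## 5 Proof Sketch

### 5.1 Proof Sketch for Theorems 2 and 7

Add the samples one at a time, and follow the fraction of eigenvalues above a slowly rising threshold. Suppose this fraction stays below $a$, and let $P$ project onto the corresponding eigenvectors. Up to a small drift, a new summand $Y$ affects still higher eigenvalues only through $PYP$.

By irreducibility, a random translate of the range of $P$ is nearly orthogonal to that range, so $PYP$ has variance at most $a$. It follows that the fraction of eigenvalues a further $2h$ higher is at most $a^{h/4}$. After about $\log\log d/\log h$ such levels the fraction is below $1/d$, hence zero. We take $h$ of order $\varepsilon^{-1/2}$.

The induction needs an initial value of $a$. Theorem 2 obtains it from a Gaussian comparison. Theorem 7 obtains a much smaller one from character bounds.

### 5.2 Proof Sketch for Theorem 6

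Given a small affine scheme, linear algebra produces an additive character that is unaffected by the translation parts during $k$ rounds of averaging. On this character the scheme behaves as if the group were abelian. It then reaches too few other characters to shrink the squared norm by $\varepsilon^k$.

## 6 Conclusion and Future Directions

The logarithmic cost of approximate symmetry comes from the number of irreps in a function class. Their dimension contributes only a double logarithm, and we determined its worst-case contribution up to constants.

Two questions remain. The first is the factor $\log(1/\varepsilon)$ on the term $\log r$, which for $\{0,1\}^m$ is the classical gap for small-bias sets. The second is whether $\log N$ in Theorem 7 can be replaced by a constant.

## A Background for Proofs

Write $\tau=\frac1d\operatorname{Tr}$ on $d\times d$ matrices. For Hermitian $A$, let $A_+$ be its positive part and $\mathbf 1(A>t)$ its spectral projection onto $(t,\infty)$.

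We use the following textbook tools:

- the Golden–Thompson inequality $\tau e^{A+B}\le\tau(e^Ae^B)$;
- the fact that $A\mapsto\tau f(A)$ is monotone when $f$ is monotone, and convex when $f$ is convex;
- the maximal inequalities, which bound $\mathbb P(\max_{j\le n}M_j\ge x)$ by $\mathbb EM_n/x$ for a nonnegative submartingale and by $\mathbb EM_0/x$ for a nonnegative supermartingale.

We also use five published results.

**Fact 1** (Stahl, 2013). For Hermitian $A,B$ there is a finite positive measure $\nu$ on $[-\|B\|,\|B\|]$ with $\operatorname{Tr}e^{A+tB}=\int e^{tx}\,d\nu(x)$ for all real $t$.

**Fact 2** (Haagerup and Thorbjørnsen, 2003, Section 3). Let $\Gamma$ be a $d\times d$ GUE matrix, normalized so that $\mathbb E(\operatorname{Tr}B\Gamma)^2=\tau(B^2)$ for Hermitian $B$. Then $\mathbb E\tau e^{s\Gamma}\le\exp(2s+s^2/(2d))$ for $s\ge0$.

**Fact 3** (Pyber, 1992). Every finite group of order at least 4 has $k(G)\ge c\log|G|/(\log\log|G|)^8$, where $c>0$ is absolute.

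**Fact 4** (special case of Larsen and Shalev, 2008, Theorem 1.3). For large $N$, if $g\in S_N$ has at most $N^{0.95}$ fixed points, then $|\chi(g)|\le\chi(1)^{1-1/50}$ for every irreducible character $\chi$.

**Fact 5** (Liebeck and Shalev, 2004). For fixed $s>0$, the sum of $d^{-s}$ over the irreps of $S_N$ of dimension $d\ge2$ tends to zero as $N\to\infty$.

*Proof of Proposition 1.* Let $\Pi=\mathbb E_g\rho(g)$ be the orthogonal projection onto invariant functions. Expanding the square gives $\mathbb E_g\|f-\rho(g)f\|^2=2\|f-\Pi f\|^2$. For $u=\mathbb E_\omega f$ we have $u-\Pi u=\mathbb E_\omega(f-\Pi f)$. Decomposing into irreps shows that the squared norm of $\mathbb E_\omega$ on $\ker\Pi$ is $b(\omega)$. This proves the weak statement. The strong one follows from
$$\|u-\rho(g)u\|^2\le4\|u-\Pi u\|^2\le4b(\omega)\|f-\Pi f\|^2.$$

For part 2, use counting measure and let $f$ be the indicator of a point. Then $u$ has sum one and at most $\operatorname{size}(\omega)$ nonzero values. By Cauchy–Schwarz, $1/\operatorname{size}(\omega)\le\|u\|^2\le1/|\mathcal X|+b(\omega)$. ∎

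## B Proof of Theorem 2

Fix $z\in\mathbb C$ with $|z|=1$, and set
$$U_i=z\pi(g_i),\qquad Y_i=\tfrac12(U_i+U_i^*),\qquad X_j=Y_1+\dots+Y_j,\qquad X_0=0.$$
The $Y_i$ are independent Hermitian contractions of mean zero. They satisfy
$$\mathbb E[YBY]\preceq\tau(B)I\qquad\text{for }B\succeq0,\tag{1}$$
$$\mathbb E(\operatorname{Tr}BY)^2\le\tau(B^2)\qquad\text{for Hermitian }B.\tag{2}$$
For (1), adding $\frac14(U-U^*)B(U-U^*)^*\succeq0$ to $YBY$ gives $\frac12(UBU^*+U^*BU)$, whose mean is $\tau(B)I$ by Schur's lemma. For (2), note that $\operatorname{Tr}BY=\operatorname{Re}\operatorname{Tr}BU$, and that $\mathbb E|\operatorname{Tr}BU|^2=\tau(B^2)$ by Schur orthogonality.

### B.1 From Few Large Eigenvalues to None

This subsection contains the main new argument. Its moving threshold is in the spirit of Batson et al. (2012), and its induction over levels is in the spirit of Azar et al. (1999). The use of Golden–Thompson follows Ahlswede and Winter (2002).

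**Claim 8.** *Let $W,Y$ be Hermitian with $\|Y\|\le1$. Let $h\ge2$ and $P=\mathbf 1(W>-h)$. Then*
$$W+Y-\tfrac2hI\preceq W_++PYP.$$

*Proof.* Put $Q=I-P$, so that $W\preceq W_+-hQ$. For every vector $v$,
$$\langle v,(Y-PYP)v\rangle\le2\|Pv\|\|Qv\|+\|Qv\|^2\le\tfrac2h\|Pv\|^2+\big(\tfrac h2+1\big)\|Qv\|^2.$$
Hence $Y\preceq PYP+\frac2hI+hQ$. Add the two matrix inequalities. ∎

For $h\ge8$, define
$$W_j=X_j-\frac{2j}hI,\qquad\mathcal N(t)=\max_{0\le j\le n}\tau\mathbf 1(W_j>t).$$

**Claim 9.** *If $t\ge0$, $0<a\le1/e$, and $2n\sqrt a\le h/8$, then*
$$\mathbb P\big(\mathcal N(t)\le a\ \text{ and }\ \mathcal N(t+2h)>a^{h/4}\big)\le a.$$

*Proof.* Let $\phi(x)=e^x-1-x\ge0$ and $\theta=\frac12\log(1/a)$. Define
$$P_j=\mathbf 1(W_j>t),\qquad A_j=(W_j-(t+h)I)_+,\qquad q_j=\tau\phi(\theta A_j).$$
Note that $q_0=0$.

Put $Z=P_jY_{j+1}P_j$. Claim 8, applied to $W_j-(t+h)I$, gives
$$W_{j+1}-(t+h)I\preceq A_j+Z.$$
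The function $x\mapsto\phi(\theta x_+)$ is nondecreasing and at most $\phi(\theta x)$. Together with Golden–Thompson, this yields
$$q_{j+1}\le\tau\phi(\theta A_j+\theta Z)\le\tau(e^{\theta A_j}e^{\theta Z})-1-\theta\tau(A_j)-\theta\tau(Z).$$

Let $\mathbb E_j$ denote expectation given $g_1,\dots,g_j$. Then $\mathbb E_jZ=0$, and (1) gives $\mathbb E_jZ^2\preceq\tau(P_j)P_j$. Since $\|Z\|\le1$, the power series gives $e^{\theta Z}\preceq I+\theta Z+e^\theta Z^2$. Therefore
$$\mathbb E_jq_{j+1}\le q_j+e^\theta\,\tau(P_j)\,\tau(e^{\theta A_j}P_j).$$
The scalar inequality $e^x\le2\phi(x)+2$ gives $\tau(e^{\theta A_j}P_j)\le2(q_j+\tau(P_j))$. As $e^\theta=a^{-1/2}$, on the event $\tau(P_j)\le a$ we obtain
$$\mathbb E_j[q_{j+1}+a]\le(1+2\sqrt a)(q_j+a).$$
Consequently
$$M_j=\frac{q_j+a}{(1+2\sqrt a)^j}\,\mathbf 1\{\tau(P_i)\le a\text{ for all }i<j\}$$
is a nonnegative supermartingale with $M_0=a$.

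On the event in the claim, all these indicators equal one. Moreover, for some $j$, more than an $a^{h/4}$ fraction of the eigenvalues of $A_j$ exceed $h$. Since $\theta h\ge4$, we have $\phi(\theta h)\ge\frac12e^{\theta h}=\frac12a^{-h/2}$. For this $j$,
$$M_j\ge\tfrac12a^{-h/4}e^{-2n\sqrt a}\ge\tfrac12e^{h/4-h/8}\ge1.$$
The maximal inequality bounds the probability of this by $a$. ∎

For $0<\eta\le1$, write $\Delta_\eta=\max_{j\le n}\tau\mathbf 1(X_j>\eta n)$.

**Proposition 10.** *If $n\ge32\Lambda(d,\eta)/\eta^2$ and $0<a\le(2\eta n)^{-2}$, then*
$$\mathbb P\Big(\Delta_\eta\le a\ \text{ and }\ \max_{j\le n}\lambda_{\max}(X_j)>2\eta n\Big)\le2a.$$

*Proof.* Take $h=8/\eta$ and $K=\lfloor\Lambda(d,\eta)\rfloor$, so that $(h/4)^K>\log3d$. Put
$$t_\ell=\eta n+2\ell h,\qquad a_\ell=a^{(h/4)^\ell}.$$
Each $a_\ell$ satisfies the hypotheses of Claim 9, because $\eta n\ge32$ and $2n\sqrt a\le1/\eta=h/8$. So outside an event of probability at most $\sum_\ell a_\ell\le\sum_\ell a^{2^\ell}\le2a$,
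$$\mathcal N(t_\ell)\le a_\ell\ \Longrightarrow\ \mathcal N(t_{\ell+1})\le a_{\ell+1}\qquad\text{for all }0\le\ell<K.$$

Suppose these implications hold and $\Delta_\eta\le a$. Then $\mathcal N(t_0)\le a$, and hence $\mathcal N(t_K)\le a_K<1/d$. Since $d\,\mathcal N(t_K)$ is an integer, it is zero. Thus for every $j\le n$,
$$\lambda_{\max}(X_j)\le t_K+\frac{2n}h=\eta n+\frac{16K}\eta+\frac{\eta n}4\le2\eta n.\qquad∎$$

### B.2 The Initial Estimate

The next argument is the comparison method of Tropp (2026), specialized to our setting.

**Claim 11.** *For $0<\theta\le1$, we have $\mathbb E\tau e^{\theta X_n}\le\exp(3\theta\sqrt n+\theta^2n/d)$.*

*Proof.* Fix a Hermitian $A$, and let $H(B)$ be the second derivative of $\operatorname{Tr}e^{A+tB}$ at $t=0$. This is a nonnegative quadratic form in the Hermitian matrix $B$, so it is a sum of squares of real linear forms. By (2), $\mathbb EH(Y)\le\mathbb EH(\Gamma)$.

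Apply Fact 1 with the bounds $e^y\le1+y+y^2$ for $|y|\le1$ and $\cosh y\ge1+y^2/2$. This gives
$$\operatorname{Tr}e^{A+\theta Y}\le\operatorname{Tr}e^A+\theta\operatorname{Tr}(e^AY)+\theta^2H(Y),$$
$$\tfrac12\big(\operatorname{Tr}e^{A+\sqrt2\theta\Gamma}+\operatorname{Tr}e^{A-\sqrt2\theta\Gamma}\big)\ge\operatorname{Tr}e^A+\theta^2H(\Gamma).$$
Since $Y$ is centered and $\Gamma$ has the same law as $-\Gamma$, we get $\mathbb E\operatorname{Tr}e^{A+\theta Y}\le\mathbb E\operatorname{Tr}e^{A+\sqrt2\theta\Gamma}$.

Replace the $n$ summands one at a time by independent GUE matrices, conditioning on the others. This gives $\mathbb E\tau e^{\theta X_n}\le\mathbb E\tau e^{\theta\sqrt{2n}\,\Gamma}$, and Fact 2 finishes the proof. ∎

### B.3 Completing the Proof

Let $\eta=\sqrt\varepsilon/4$. Then $\Lambda(d,\eta)\le2\Lambda(d,\varepsilon)$, so $n\ge144\Lambda(d,\eta)/\eta^2$. Set
$$\theta=\min\{1,\eta d/4\},\qquad a=e^{-\theta\eta n/4}.$$
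Both $3\theta\sqrt n$ and $\theta^2n/d$ are at most $\theta\eta n/4$. The process $\tau e^{\theta X_j}$ is a nonnegative submartingale, so Claim 11 gives
$$\mathbb P(\Delta_\eta>a)\le a^{-1}e^{-\theta\eta n}\,\mathbb E\tau e^{\theta X_n}\le a.$$

There are two cases.

- If $\theta=\eta d/4$, then $a\le e^{-9d}<1/d$, so $\Delta_\eta\le a$ forces $\Delta_\eta=0$.
- If $\theta=1$, then $a=e^{-\eta n/4}\le(2\eta n)^{-2}$ because $\eta n\ge144$, so Proposition 10 applies.

In both cases $\mathbb P(\lambda_{\max}(X_n)>2\eta n)\le3a$.

Apply this for $z\in\{\pm1,\pm\mathrm i\}$. With probability at least $1-12a$, the Hermitian and skew-Hermitian parts of $\sum_i\pi(g_i)$ both have norm at most $2\eta n$. The sum then has norm at most $\sqrt\varepsilon\,n$. Finally, $\theta\eta/4=\min\{\sqrt\varepsilon/16,\varepsilon d/256\}$, which gives the stated probability. ∎

## C Proof of Theorem 3

By Proposition 1, after halving $\varepsilon$ and adjusting $C$, it suffices to show $b(\omega)\le\varepsilon$. For large $C$, Theorem 2 applies to every $\pi\in\operatorname{Irr}(\mathcal F)$, and
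$$\frac{n\sqrt\varepsilon}{256}\ge\log\frac{24r}\delta,\qquad\frac{n\varepsilon}{256}\ge\kappa+\log\frac{48}\delta.$$
Since $r_m\le e^{\kappa m}$, a union bound gives
$$\mathbb P(b(\omega)>\varepsilon)\le12re^{-n\sqrt\varepsilon/256}+12\sum_{m\ge1}e^{(\kappa-n\varepsilon/256)m}\le\frac\delta2+12\sum_{m\ge1}\Big(\frac\delta{48}\Big)^m\le\delta.$$

Taking $\delta=1/2$ and using $\kappa\le\log r$ proves the second assertion. For finite $G$ we have $1\le r<k(G)$ and $D\le|G|$. Fact 3 then gives $\log\log3D=O(\log k(G))$, which proves the last assertion. ∎

## D Proof of Theorem 6

We combine the affine example of Zhao (2017) with a powering argument like that of Alon (2009). Let $\omega$ have size $s$ and weak precision $\varepsilon$. For an integer $k\ge1$, let $M=\binom{s+k}k\ge s$. This is the number of monomials of degree at most $k$ in $s$ commuting variables. Since $M\le(e(s+k)/k)^k$,
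$$M\ge\gamma^k\text{ and }\gamma\ge6\quad\Longrightarrow\quad s\ge k(\gamma/e-1)\ge k\gamma/5.\tag{3}$$

**Part 1.** Averaging over the $q$ translations is exact, and Proposition 1 shows that this is optimal. Together with Theorem 3, this also gives the upper bound on $\mathsf{AC}^{\rm wk}$.

For the lower bound, let $k=\lfloor\log m/(2\log(1/\varepsilon))\rfloor$, so that $\Lambda(D,\varepsilon)=O(k+1)$. If $k=0$, the bound $s\ge\frac12\min\{q,1/\varepsilon\}$ from Proposition 1 suffices. If $k\ge1$, it suffices by (3) to prove $M\ge\varepsilon^{-k}$.

Suppose instead that $M<\varepsilon^{-k}\le\sqrt m$. Write the inverses of the support elements as $x\mapsto\alpha_ix+\beta_i$, with weights $w_i$. Let $T\subseteq\mathbb F_q^\times$ consist of all products of at most $k$ of the $\alpha_i$, with repetition allowed and including the empty product. Then $|T|\le M$.

Let $\operatorname{tr}:\mathbb F_q\to\mathbb F_2$ be the field trace. The conditions
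$$\operatorname{tr}(\xi t\beta_i)=0\qquad(t\in T,\ 1\le i\le s)$$
are at most $sM\le M^2<m$ linear equations over $\mathbb F_2$. They therefore have a solution $\xi\ne0$.

The functions $\psi_y(x)=(-1)^{\operatorname{tr}(yx)}$ are orthonormal for the uniform probability measure, and $\psi_0=1$. By the choice of $\xi$,
$$\mathbb E_\omega\psi_{t\xi}=\sum_iw_i\psi_{\alpha_it\xi}\qquad(t\in T).$$
Iterating gives $\mathbb E_\omega^k\psi_\xi=\sum_{t\in T}c_t\psi_{t\xi}$ with $\sum_tc_t=1$. Since $\psi_\xi$ is orthogonal to the constants,
$$\varepsilon^k\ge\|\mathbb E_\omega^k\psi_\xi\|^2=\sum_tc_t^2\ge1/M,$$
a contradiction.

**Part 2.** Let $k=\lfloor\log q/\log(1/\varepsilon)\rfloor\ge1$. The $k$-fold convolution of $\omega$ has weak precision $\varepsilon^k$. Its size is at most $M$, because the group is abelian. Proposition 1 gives $1/M\le\varepsilon^k+1/q\le(2\varepsilon)^k$. Now (3) gives $s\ge k/(10\varepsilon)$. ∎

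## E Proof of Theorem 7

Fix $\varepsilon$, and let $N$ be large in terms of $\varepsilon$. Put $\eta_2=\sqrt\varepsilon/2$ and $\eta_1=\eta_2^5/2$. Choose $C_\varepsilon$ so that $n\ge32\Lambda(N!,\eta)/\eta^2$ for both $\eta\in\{\eta_1,\eta_2\}$.

For a representation $\pi$ and an integer $p\ge1$, let
$$X_j^\pi=\frac12\sum_{i\le j}\big(\pi(g_i)+\pi(g_i)^*\big),\qquad\mu_p(\pi)=\max_{j\le n}\tau\big((X_j^\pi/n)^{2p}\big).$$
Call $\pi$ *$\eta$-good* if $\|X_j^\pi\|\le2\eta n$ for all $j\le n$. For a nontrivial irrep $\pi$, Proposition 10 with $z=\pm1$ gives
$$\mathbb P\big(\mu_p(\pi)\le\eta^{2p}a\ \text{ and }\pi\text{ is not }\eta\text{-good}\big)\le4a,\tag{4}$$
provided $a\le(2\eta n)^{-2}$. Every $a$ used below is at most $N^{-c}$ for an absolute $c>0$, so this condition holds.

The law of large numbers handles the sign representation. Every other nontrivial irrep has dimension $d\ge N-1$. We show that, with probability $1-o(1)$, all of these are $\eta_2$-good.

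**Step 1: fixed points of short words.** Let $w$ be a nonempty reduced word of length $\ell\le N^{0.3}-1$, evaluated at the $g_i$. We claim that
$$\mathbb P(\operatorname{fix}(w)>N^{0.95})\le e^{-N^{0.3}}.\tag{5}$$

We use the exposure argument of Broder and Shamir (1987). Choose $u=\lceil N^{0.3}\rceil$ independent uniform points, one after another. Follow each along $w$, revealing values of the permutations as needed. At most $2N^{0.6}$ points are visited in total.

A starting point has been visited before with probability at most $2N^{-0.4}$. The step out of a newly visited point is still unrevealed, because $w$ is reduced. That step hits a visited point with probability at most $2N^{0.6}/(N-2N^{0.6})\le3N^{-0.4}$. A trajectory that meets only new points does not close up.

Hence, given the past, each starting point is fixed with probability at most $3(\ell+1)N^{-0.4}\le3N^{-0.1}$. Thus $\mathbb E(\operatorname{fix}(w)/N)^u\le(3N^{-0.1})^u$, and Markov's inequality gives (5).

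**Step 2: a first family of irreps.** Let $\pi$ be an irrep with character $\chi$ and dimension $d\ge N-1$. Set
$$L=\min\Big\{N^{0.3},\frac{\log d}{50}\Big\},\qquad p=\Big\lfloor\frac L{4\log(1/\eta_1)}\Big\rfloor,\qquad a=e^{-L/4}.$$
Then $p\ge1$, $2p\le N^{0.3}-1$, and $\eta_1^{2p}\ge e^{-L/2}$.

Let $w$ be a uniform word of length $2p$ in the $2n$ letters $g_i^{\pm1}$. Counting noncrossing pairings shows that it reduces to the empty word with probability at most $4^p(2n)^{-p}$. This is at most $e^{-L}$, since $n\to\infty$. By (5) and Fact 4,
$$\mathbb E\tau\big((X_n^\pi/n)^{2p}\big)=\mathbb E\chi(w)/d\le e^{-L}+e^{-N^{0.3}}+d^{-1/50}\le3e^{-L}.$$
The submartingale maximal inequality gives $\mathbb P(\mu_p(\pi)>\eta_1^{2p}a)\le3a$. By (4), $\pi$ fails to be $\eta_1$-good with probability at most
$$7\max\{d^{-1/200},e^{-N^{0.3}/4}\}.\tag{6}$$

Let $k=\lfloor N^{0.55}\rfloor$, and let $\sigma_m$ be the permutation representation on $\{1,\dots,N\}^m$. By Young's rule, the constituents of $\sigma_1,\dots,\sigma_k$ correspond to partitions with first row at least $N-k$. There are $e^{O(\sqrt k)}=e^{O(N^{0.275})}$ of these, and the sign representation is not among them.

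Let $\mathcal E$ be the event that all the nontrivial ones are $\eta_1$-good, and so are all irreps with $2\le d\le N^{20}$. For the latter, the maximum in (6) is its first term. Summing (6) and using Fact 5 gives $\mathbb P(\mathcal E)=1-o(1)$.

**Step 3: the remaining irreps.** Let $\pi$ be an irrep with character $\chi$ and dimension $d>N^{20}$. Set
$$m=\min\Big\{k,\Big\lfloor\frac{\log d}{20\log N}\Big\rfloor\Big\}\ge1,\qquad p=\Big\lceil\frac{m\log N}{10\log(1/\eta_2)}\Big\rceil.$$
Then $(2\eta_1)^{2p}\le N^{-m}$ and $\eta_2^{2p}\ge\eta_2^2N^{-m/5}$.

The representation $\sigma_m$ has character $\operatorname{fix}^m$ and at most $m^m$ trivial summands. On $\mathcal E$, for every $j\le n$,
$$\operatorname{Tr}\big((X_j^{\sigma_m}/n)^{2p}\big)\le m^m+N^m(2\eta_1)^{2p}\le2N^{0.55m}.$$
By Fact 4, every $g\in S_N$ satisfies
$$|\chi(g)|/d\le d^{-1/50}+N^{-0.95m}\operatorname{fix}(g)^m.$$
Sum this over all words of length $2p$ in $g_1^{\pm1},\dots,g_j^{\pm1}$, each with weight $(2n)^{-2p}$. The total weight is at most one, and $d\ge N^{20m}$. So on $\mathcal E$,
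$$\mu_p(\pi)\le d^{-1/50}+2N^{-0.4m}\le3N^{-0.4m}\le\eta_2^{2p}N^{-m/10}.$$

By (4), the probability that $\mathcal E$ holds and $\pi$ is not $\eta_2$-good is at most
$$4N^{-m/10}\le4N^{-k/10}+4d^{-1/400}.$$
Since $S_N$ has $e^{O(\sqrt N)}$ irreps, the first terms sum to $o(1)$. The second terms sum to $o(1)$ by Fact 5.

Thus, with probability $1-o(1)$, we have $\|X_n^\pi/n\|\le\sqrt\varepsilon$ for every nontrivial irrep $\pi$. Proposition 1 completes the proof. ∎
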